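\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A Short Convergence Proof for a Charge-State and Crossover Observer in
Disproportionation Redox Flow Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem of Ascencio, Smith,
Howey and Monroe for an augmented state observer of a disproportionation redox
flow battery. The hypotheses are theirs: boundedness and Lipschitz conditions on
the model, a linear matrix inequality, a limit on the rate of change of a state
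scaling, and a scaled error that remains in a given ball. The matrix inequality
is evaluated at one vector. This yields a linear scalar differential inequality
for a norm of the error, and hence exponential convergence to a bounded residual
set. For the same disturbance bound, the resulting estimate is at least as tight
as the original one. With a rescaling, the argument needs no a priori bound on
the error when the rate of change is below twice the threshold at which the
original proof can dispense with that bound.
\end{abstract}

\section{Introduction}
In a disproportionation redox flow battery (DRFB), active species cross the
separator and discharge the cell. Neither this flux nor the overall state of
charge is measured directly. Ascencio \emph{et al.}\ estimated both, first with
an adaptive observer \cite{adaptive} and then with a high gain-type observer for
an augmented model \cite{source}. The main result of the second paper
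\cite[Theorem~1]{source} states that, under the conditions recalled below, a
gain obtained from a linear matrix inequality (LMI) makes the estimation error
exponentially uniformly ultimately bounded (EUUB).

The proof in \cite{source}, the only one we know of, follows the Riccati
approach to Lipschitz observers \cite{RH}. One lemma bounds a cross term in the
derivative of a quadratic Lyapunov function, and a second lemma majorizes that
bound by a quadratic form. A Schur complement links the resulting Riccati
inequality to the LMI. The decay rate is then divided by an auxiliary parameter
$\mu$, and the outside and the inside of a residual ball are analysed
separately.

Other standard tools are available. In the theory of quadratic constraints, a
block LMI is evaluated at a vector that contains the nonlinearity
\cite{Boyd,AC,Acikmese}; see \cite{Baranowski} for a recent use in observers.
The closest result of this kind, \cite[Theorem~1]{Acikmese}, deduces ultimate
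boundedness from a different LMI, which has an extra block for the disturbance.
In perturbation and contraction theory, a decay inequality is assumed, and a
norm of the state is differentiated instead of its square
\cite[Sec.~9.3]{Khalil}, \cite{DJB}.

This note borrows those two ideas and shows that they suffice for the LMI of
\cite{source} exactly as it stands. With a suitable test vector, the
off-diagonal block of the LMI \emph{equals} the cross term, which therefore
never has to be estimated. With a suitably normalized norm, any other
perturbation adds at most its own length to the growth rate of the error. The
two lemmas, the Riccati inequality, the Schur complement, the parameter $\mu$
and the two regions all disappear. The proof of Theorem~\ref{main} uses only the
Cauchy--Schwarz inequality and an integrating factor. The material after it
compares constants and gives an extension.

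\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
$[v;v']$ for two stacked vectors, $\bm I_n$ for the identity, and
$\mathbb S^n_{++}$ for the symmetric positive definite matrices. As in
\cite{source}, trajectories are considered on all of $t\ge0$. They are locally
absolutely continuous, and relations involving derivatives hold almost
everywhere. Time arguments are usually omitted.

\section{Modeling DRFBs}
The model and conditions in this section are those of \cite{source}.

\subsection{Isothermal Lumped Parameter Model}
The overall and half-cell states of charge, $z=[SOC;SOC_{\rm cell}]$, obey
\begin{gather*}
\dot z=QA_{\rm cell}z+EQ_x+BI,\qquad B=E/\mathcal F,\\
A_{\rm cell}=\frac{1}{\epsilon V_{\rm cell}}
\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad
E=-\frac1{c_0}\begin{bmatrix}1/V_{\rm res}\\1/(\epsilon V_{\rm cell})\end{bmatrix}.
\end{gather*}
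Here $I$ is the current, $Q_x$ the crossover flux, and $Q$ the measured flow
rate, with values in $\mathcal Q=[Q_m,Q_M]$. The positive constants $c_0$,
$\epsilon$, $V_{\rm res}$, $V_{\rm cell}$ and $\mathcal F$ are the initial
concentration, the porosity, the two volumes and Faraday's constant.

\subsection{General Approximate Model}
The flux is written $Q_x=\Psi(s)\theta+\varepsilon$, where $s(t)\in\Omega$
collects battery variables, $\Psi$ is a continuous scalar function on
$\overline\Omega\supseteq\Omega$, and $\varepsilon$ is the approximation error.
The parameter is $\theta=b^\top\omega$, where $b=[1;0;\dots;0]\in\Rset^l$ and
$\dot\omega=\Lambda\omega$ is a weighted chain of integrators. For
$x=[z;\omega]$ this gives
\begin{gather}
\dot x=A_e(\Psi(s),Q)x+B_eI+E_e\varepsilon,\qquad y=C_ex,\label{model}\\
A_e(\psi,Q)=\begin{pmatrix}QA_{\rm cell}&\psi Eb^\top\\ \bm 0&\Lambda\end{pmatrix},
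\nonumber
\end{gather}
with $B_e=[B;\bm0]$, $E_e=[E;\bm0]$ and $C_e=[0,1,0,\dots,0]$. Hats denote
estimates, with $\hat s(t)\in\overline\Omega$. We put $\tilde x=x-\hat x$,
$\tilde z=z-\hat z$ and $\tilde\Psi=\Psi(s)-\Psi(\hat s)$.

\begin{cond}\label{c1}
The voltage relation can be inverted, so that $y=SOC_{\rm cell}$ is available.
\end{cond}

\begin{cond}\label{c2}
At all times, $\|z\|\le\gamma_z$, $|\theta|\le\gamma_\theta$,
$\|\omega\|\le\gamma_\omega$ and $|\varepsilon|\le\bar\varepsilon$.
\end{cond}

\begin{cond}\label{c3}
On $\overline\Omega$, $0<|\Psi|\le\gamma_\Psi$. At all times,
$|\tilde\Psi|\le\gamma_{\tilde\Psi}\|s-\hat s\|$ and
$\|s-\hat s\|\le\gamma_{\tilde s}\|\tilde z\|$.
\end{cond}

\section{Observer Design}

\subsection{State Observer}
For a design constant $\varrho>0$, the observer of \cite{source} and its state
scaling are
\begin{align}
\dot{\hat x}&=A_e(\Psi(\hat s),Q)\hat x+B_eI+H_t(y-C_e\hat x),\label{obs}\\
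\hat T&=\diag\big(\bm I_2,\,(\Psi(\hat s)/\varrho)\bm I_l\big).\nonumber
\end{align}
The gain is determined by $P\in\mathbb S^{l+2}_{++}$ and $Z\in\Rset^{l+2}$:
\begin{equation}\label{gain}
H_t=\hat T^{-1}P^{-1}Z.
\end{equation}

\begin{defn}
The error is EUUB if there are constants $K,k>0$ and $R\ge0$, common to all
trajectories that satisfy the hypotheses, such that for $t\ge t_0\ge0$
\[
\|\tilde x(t)\|\le K\|\tilde x(t_0)\|\exp(-k(t-t_0))+R.
\]
\end{defn}
All hypotheses are preserved by a forward shift of time, so we take $t_0=0$ and
write $\tilde x_0=\tilde x(0)$.

\begin{cond}\label{c4}
The function $p=|\Psi(\hat s)|/\varrho$ is locally absolutely continuous, and
\[
\tau_m\le p\le\tau_M,\qquad|\dot p/p|\le\gamma_T,
\]
for constants $0<\tau_m\le1\le\tau_M$ and $\gamma_T>0$.
\end{cond}
In \cite{source}, $\gamma_T$ is at least $1$ by definition. We do not need this.

\subsection{Observer Estimation Error}
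Let $e=\hat T\tilde x$ and $\bar I=\diag(\bm I_2,\bm0_{l\times l})$. Then
\begin{equation}\label{equiv}
\tau_m\|\tilde x\|\le\|e\|\le\tau_M\|\tilde x\|,\qquad
e^\top\bar Ie=\|\tilde z\|^2.
\end{equation}
Subtracting \eqref{obs} from \eqref{model} gives
\[
\dot{\tilde x}=\big(A_e(\Psi(\hat s),Q)-H_tC_e\big)\tilde x
+E_e(\theta\tilde\Psi+\varepsilon).
\]
Set $\cA(Q)=A_e(\varrho,Q)$ and $\bar\cA=\cA(Q)-P^{-1}ZC_e$. Block
multiplication shows that $\hat TA_e(\Psi(\hat s),Q)=\cA(Q)\hat T$,
$\hat TE_e=E_e$ and $C_e\hat T=C_e$. Hence, for the design parameter
$\sigma\in[0,1]$ of \cite{source},
\begin{gather}
\dot e=\bar\cA e+w+d,\label{err}\\
w=\sigma E_e\theta\tilde\Psi,\qquad
d=(\dot p/p)(\bm I_{l+2}-\bar I)e+\delta,\nonumber
\end{gather}
where $\delta=E_e((1-\sigma)\theta\tilde\Psi+\varepsilon)$.

Let $\gamma=\sigma\|E\|\gamma_\theta\gamma_{\tilde\Psi}\gamma_{\tilde s}$, and
let $\bar\delta$ be any uniform bound on $\|\delta\|$. As in \cite{adaptive},
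one can always take
$\bar\delta=\|E\|(2(1-\sigma)\gamma_\theta\gamma_\Psi+\bar\varepsilon)$.
Conditions \ref{c2}--\ref{c4} give directly
\begin{equation}\label{sizes}
\|w\|\le\gamma\|\tilde z\|,\qquad\|d\|\le\gamma_T\|e\|+\bar\delta.
\end{equation}

\subsection{Stability and Convergence}
Since $P\bar\cA=P\cA(Q)-ZC_e$, the LMI of \cite{source} reads
\begin{equation}\label{lmi}
\begin{bmatrix}
-\bar\cA^\top P-P\bar\cA-\beta\bar I-W&\sqrt\alpha P\\
\sqrt\alpha P&\bm I_{l+2}
\end{bmatrix}\succeq0.
\end{equation}
For $P,W\in\mathbb S^{l+2}_{++}$, write $c_M=\lambda_{\max}(P)$,
$c_W=\lambda_{\min}(W)$ and
\[
\kappa_P=c_M/\lambda_{\min}(P),\qquad a=c_W/(2c_M).
\]

\begin{thm}\label{main}
Assume Conditions \ref{c1}--\ref{c4} and $\|e(t)\|<r$ for all $t\ge0$. Let
$\alpha,\beta>0$ satisfy $\alpha\beta\ge\gamma^2$. Suppose that
$P,W\in\mathbb S^{l+2}_{++}$ and $Z$ satisfy \eqref{lmi} for every
$Q\in\mathcal Q$, and that $\rho\gamma_T\le a$ for some $\rho\in(0,1]$. Then the
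error of the observer \eqref{obs}--\eqref{gain} is EUUB.

More precisely, put $k=a-\rho\gamma_T$ and
$\Delta=\bar\delta+(1-\rho)\gamma_Tr$. If $k>0$, then with $q=\exp(-kt)$,
\begin{equation}\label{bound}
\|\tilde x(t)\|\le\frac{\sqrt{\kappa_P}}{\tau_m}
\Big(q\,\tau_M\|\tilde x_0\|+(1-q)\frac\Delta k\Big).
\end{equation}
If $k=0$, this holds with $\rho/2$ in place of $\rho$. If $\rho=1$ and $k>0$,
the assumption $\|e\|<r$ can be dropped.
\end{thm}

\begin{proof}
Halving $\rho$ preserves the hypotheses, so assume $k>0$. Evaluate the quadratic
form \eqref{lmi} at $[e;-w/\sqrt\alpha]$. Since
$\|w\|^2\le\alpha\beta\|\tilde z\|^2$, we obtain
\begin{align}
2e^\top P(\bar\cA e+w)&\le\|w\|^2/\alpha-\beta\|\tilde z\|^2-e^\top We\nonumber\\
&\le-c_W\|e\|^2.\label{key}
\end{align}

Let $u$ be the norm of $e$ for the inner product with matrix $P/c_M$. This norm
is at most the Euclidean norm. By \eqref{err}, \eqref{key} and the
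Cauchy--Schwarz inequality for that inner product,
\[
u\dot u=e^\top P\dot e/c_M\le-a\|e\|^2+u\|d\|\le u\,(\|d\|-a\|e\|).
\]
Also $\|d\|\le\rho\gamma_T\|e\|+\Delta$, by \eqref{sizes} and, if $\rho<1$, by
$\|e\|<r$. Thus, where $u>0$,
\begin{equation}\label{scalar}
\dot u\le\Delta-k\|e\|\le\Delta-ku.
\end{equation}
The function $u$ is locally absolutely continuous and its zeros are minima. So
$\dot u=0$ at almost every zero, and \eqref{scalar} holds there too. Multiplying
by $\exp(kt)$ and integrating gives
\[
u(t)\le q\,u(0)+(1-q)\Delta/k.
\]
This yields \eqref{bound}, by $u\le\|e\|\le\sqrt{\kappa_P}\,u$ and
\eqref{equiv}.
\end{proof}

\begin{rem}
The statement in \cite{source} is qualitative, but its proof contains explicit
estimates, which depend on $\mu\in(0,1]$. They follow from ours for the same
$\bar\delta$. The principal one is
\[
\|\tilde x\|\le\frac{\sqrt{\kappa_P}}{\tau_m}
\Big(q^\mu\tau_M\|\tilde x_0\|+\frac{\Delta}{\mu k}\sqrt{1-q^{2\mu}}\Big).
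\]
It is implied by \eqref{bound}, because $q\le q^\mu$ and
$\mu(1-q)\le1-q^\mu\le\sqrt{1-q^{2\mu}}$. The uniform bound by a maximum and the
ultimate bound in \cite{source} follow because \eqref{bound} is a convex
combination. As long as $\|e\|>\Delta/(\mu k)$, inequality \eqref{scalar} gives
$\dot u\le-(1-\mu)ku$, which is the decay stated there outside the residual
ball. The set shown here to be invariant is the ellipsoid $u\le\Delta/k$, rather
than that ball.
\end{rem}

\begin{rem}
Property~1 of \cite{source} proposes the value
\[
\bar\delta=\tau_M\|E\|\big((1-\sigma)\gamma_{\tilde\Psi}\gamma_{\tilde s}
\gamma_z\max\{\gamma_z,\gamma_\omega\}+\bar\varepsilon\big).
\]
Theorem~\ref{main} applies with this value whenever it does bound $\|\delta\|$,
for instance if $\sigma=1$ or $\|\tilde z\|\le\gamma_z$. Condition~\ref{c2}
bounds $z$ but not $\tilde z$, which is why we have left the choice of
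$\bar\delta$ open.
\end{rem}

\subsection{Polytopic Design Without an Error Bound}
The assumption $\|e\|<r$ concerns the whole trajectory, as it does in the proof
in \cite{source}. Moreover,
\[
\Delta-kr=\bar\delta+(\gamma_T-a)r.
\]
So for $\gamma_T\ge a$ the residual radius is at least $r$ in both proofs, and
does not improve on that assumption. The range $\gamma_T<a$ can be doubled by
multiplying $\hat T$ by a power of $p$. An extra scalar power of this kind is a
known device in dynamic high-gain scaling \cite{Praly}. As in \cite{source}, the
LMI need only be imposed at the two extreme flow rates.

\begin{cor}\label{global}
Assume Conditions \ref{c1}--\ref{c4}, and let $\alpha,\beta>0$ satisfy
$\alpha\beta\ge\gamma^2$. Suppose that $P,W\in\mathbb S^{l+2}_{++}$ and $Z$
satisfy \eqref{lmi} at $Q_m$ and $Q_M$, and that $k_*=a-\gamma_T/2>0$. Then,
with $\kappa_T=\tau_M/\tau_m$ and $q_*=\exp(-k_*t)$, the error of
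\eqref{obs}--\eqref{gain} satisfies
\[
\|\tilde x(t)\|\le\kappa_T\sqrt{\kappa_P}
\Big(q_*\|\tilde x_0\|+(1-q_*)\frac{\bar\delta}{k_*}\Big).
\]
\end{cor}

\begin{proof}
The matrix in \eqref{lmi} is affine in $Q$, so the LMI holds on $\mathcal Q$ and
\eqref{key} is valid. Put $S=p^{-1/2}\hat T$ and $\xi=S\tilde x=p^{-1/2}e$. The
singular values of $S$ are $p^{\pm1/2}$, so
$\|S\|,\|S^{-1}\|\le\sqrt{\kappa_T}$. By \eqref{err},
\begin{align*}
\dot\xi&=\bar\cA\xi+p^{-1/2}w+d_*,\\
d_*&=\frac{\dot p}{2p}\diag(-\bm I_2,\bm I_l)\,\xi+p^{-1/2}\delta,
\end{align*}
and $\|d_*\|\le(\gamma_T/2)\|\xi\|+\sqrt{\kappa_T}\,\bar\delta$. Dividing
\eqref{key} by $p$ gives the same inequality for $\xi$ and $p^{-1/2}w$. The
derivation of \eqref{scalar}, applied to $u_*=(\xi^\top P\xi/c_M)^{1/2}$, now
gives
\[
\dot u_*\le\|d_*\|-a\|\xi\|\le\sqrt{\kappa_T}\,\bar\delta-k_*u_*.
\]
Integrate, and use $u_*(0)\le\sqrt{\kappa_T}\|\tilde x_0\|$ and
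$\|\tilde x\|\le\sqrt{\kappa_T\kappa_P}\,u_*$.
\end{proof}

\section{Concluding Remarks}
Under its original hypotheses, the convergence theorem of \cite{source} follows
from one evaluation of the LMI and one linear scalar inequality. The observer
and its gain are unchanged. For a given disturbance bound, the estimate is at
least as tight as the original one at every time. Under Conditions
\ref{c1}--\ref{c4} and the same LMI, no a priori bound on the error is needed
when $\gamma_T<c_W/c_M$. If in addition $\sigma=1$ and $\bar\varepsilon=0$, the
error tends to zero exponentially. These results are conditional on the stated
hypotheses, which we have not verified for the laboratory cell of
\cite{source}.

\begin{thebibliography}{10}

\bibitem{adaptive}
P.~Ascencio, K.~Smith, C.~W. Monroe, and D.~Howey.
An adaptive observer design for charge-state and crossover estimation in
disproportionation redox flow batteries undergoing self-discharge.
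arXiv:1903.04073, 2019.

\bibitem{source}
P.~Ascencio, K.~Smith, D.~Howey, and C.~W. Monroe.
A state observer design for simultaneous estimation of charge state and
crossover in self-discharging disproportionation redox flow batteries.
arXiv:1905.11396, 2019.

\bibitem{RH}
S.~Raghavan and J.~K. Hedrick.
Observer design for a class of nonlinear systems.
\emph{International Journal of Control}, 59(2):515--528, 1994.

\bibitem{Boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{AC}
B.~A\c{c}{\i}kme\c{s}e and M.~Corless.
Observers for systems with nonlinearities satisfying incremental quadratic
constraints. \emph{Automatica}, 47(7):1339--1348, 2011.

\bibitem{Acikmese}
B.~A\c{c}{\i}kme\c{s}e.
Linear matrix inequalities for ultimate boundedness of dynamical systems with
conic uncertain/nonlinear terms. arXiv:1506.00081, 2015.

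\bibitem{Baranowski}
J.~Baranowski.
Uniform high-probability ISS tubes for sampled-data state estimation.
arXiv:2607.07892, 2026.

\bibitem{Khalil}
H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{DJB}
A.~Davydov, S.~Jafarpour, and F.~Bullo.
Non-Euclidean contraction theory for robust nonlinear stability.
arXiv:2103.12263, 2021.

\bibitem{Praly}
L.~Praly.
Asymptotic stabilization via output feedback for lower triangular systems with
output dependent incremental rate.
\emph{IEEE Transactions on Automatic Control}, 48(6):1103--1108, 2003.

\end{thebibliography}
\end{document}
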